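\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Certifying Credal and Interval Classifiers from Repeated Labels:\\
Sharp Dependence on the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of a credal classifier depend on the mean total variation distance from the true conditional label distribution to its predictive set. We study distribution-free upper confidence bounds for this distance, based on $m$ independent inputs that each carry $n$ conditionally independent labels from $k$ classes. In the worst case over credal predictors, the smallest achievable slack has order
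\[
\min\Big\{1,\ \frac1{\sqrt m}+\frac kn+\frac{k}{\sqrt{n(k+\log m)}}\Big\},
\]
with universal constants. The hard sets are polytopes that may have exponentially many generators. The intervals of Interval Deep Evidential Classification (IDEC), and convex hulls of a fixed number of predictors, are cheaper to certify. At any fixed small slack, and once $m$ exceeds a constant, order $\sqrt k+k/\log(mk)$ labels per input are sufficient for them and necessary in the worst case, compared with order $k$ for general credal sets. If the bound must always be valid, but need be tight only when the set contains the truth, then an IDEC interval of fixed width requires a number of labels per input that is independent of $k$, given polynomially many inputs. A total variation ball still requires order $k/\log k$ under the same conditions.
\end{abstract}

\section{Introduction}

A credal classifier reports a convex set of class distributions at each input and acts on the worst case over that set \citep{walley}. Its prediction regions and risk assessments are valid when the true conditional distribution belongs to the set. Otherwise, their error is bounded by the distance from that distribution to the set.

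\citet{cmc} propose two inexpensive classifiers of this kind. Credal Deep Evidential Classification (CDEC) takes the convex hull of several evidential predictions. Interval Deep Evidential Classification (IDEC) surrounds a single prediction with a multiplicative interval, whose width is calibrated against a fitted reference. Their bound on true label coverage leaves one term uncontrolled: the expected total variation distance from the true conditional distribution to the reference set. They ask how a reference should be assessed so that this bound becomes informative.

This paper determines the cost of measuring that term. With one label per input and no assumption on the population, an ambiguous input cannot be told apart from a mixture of unambiguous ones \citep{barber}. We therefore allow each calibration input to be labelled several times, and ask how many labels it needs. The answer depends on the geometry of the predictive set. At fixed accuracy and with enough inputs, it is of order $k$ for general credal sets on $k$ classes and of order $\sqrt k$ for IDEC. It is bounded independently of $k$ when the task is to confirm an IDEC interval of fixed width that contains the truth.

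\paragraph{Repeated Labels and Related Approaches.}
Credal predictors are commonly calibrated and evaluated against annotator frequencies \citep{javanmardi,hofman}. \citet{javanmardi} transfer their guarantee to the true distribution under a bounded noise assumption. \citet{chau} test hypotheses about unconditional credal sets. \citet{johnson} use pairs of labels to measure squared error, and \citet{ahdritz} show that calibration of $n$-tuples of labels approaches higher-order calibration at rate $n^{-1/2}$.

The closest statistical results lie at two ends of our problem. For binary labels, \citet{tian} and \citet{vinayak} estimate the distribution of success probabilities at the rates $1/n$ and $1/\sqrt{n\log m}$, the second for $n$ up to a power of $m$. We do not claim these binary rates as new. For a single input, estimating the distance to a known distribution takes order $k/\log k$ labels \citep{valiant,jiao}, and testing exact equality takes fewer \citep{canonne}. Between these ends, \citet{li} give upper bounds for learning mixtures of discrete distributions. To our knowledge, neither the joint dependence on $(k,m,n)$ nor the effect of the credal geometry has been determined.

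Several ideas in the proofs are borrowed. Lower bounds by moment matching and polynomial approximation go back to \citet{lepski}, and we use the Poisson version of \citet{wu}. The approximation rate $k/D$ for Lipschitz functions on a sphere is due to \citet{newman}, and we include a short proof in the form that we need. Our bound on unbiased estimators uses the coherent state kernel of \citet{berezin}. The priors behind the $\sqrt k$ lower bound adapt the dual polynomial of \citet{spalek}. Related dual polynomials give a quantum query lower bound of nearly that order for statistical distance \citep{bun}.

\paragraph{Contributions and structure of the paper.}
All results concern a predictor fixed before calibration, independent inputs, and labels drawn independently from the true conditional distribution.
\begin{itemize}
\item \textbf{The minimax rate for general credal sets.} We determine the optimal slack up to universal constants, for all $k$, $m$ and $n$. In the worst case, annotator frequencies are rate optimal whenever $\log m=O(k)$.
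\item \textbf{Polynomial approximation on the simplex.} We show that the rate $k/D$ is sharp even for the distance to a convex set. We also bound the unbiased estimators of polynomials, with explicit dependence on $k$.
\item \textbf{Intervals and small ensembles.} At fixed small slack and for $m$ above a constant, the worst case number of labels per input has order $\sqrt k+k/\log(mk)$, both for IDEC and for CDEC with a fixed number of generators.
\item \textbf{Certification under membership.} At fixed width and slack, a correct IDEC interval can be confirmed with a constant number of labels per input and polynomially many inputs. This is impossible for total variation balls and for general polytopes.
\end{itemize}

Section~\ref{back} defines the problem. Section~\ref{general} treats arbitrary credal sets, and Section~\ref{interval} treats IDEC and CDEC. Section~\ref{concl} discusses limitations. The proofs are in Appendix~\ref{proofs}.

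\section{Background}\label{back}

Throughout, $k\geq2$, $m,n\geq1$, and logarithms are natural. We write $\Delta$ for the probability simplex on $k$ labels, $u$ for its uniform element, and $\TV(p,q)=\frac12\|p-q\|_1$.

\subsection{Predictive Credal Sets}

A credal predictor is a measurable map $\mathcal P$ from an input space $\mathcal X$ to the nonempty compact convex subsets of $\Delta$. A CDEC predictor with $S$ generators has the form $\mathcal P(x)=\Conv\{\pi_1(x),\ldots,\pi_S(x)\}$. An IDEC predictor has the form $\mathcal P(x)=\mathcal I_d(\pi(x))$, where $\pi(x)$ is strictly positive, $d\geq0$ is the width, and
\[
\mathcal I_d(\pi)=\{q\in\Delta:\ \text{there is }t>0\text{ with }t\pi_j\leq q_j\leq(1+d)t\pi_j\text{ for all }j\}
\]
is an interval of measures \citep{derobertis}. How the predictive vectors were fitted plays no role below.

\subsection{Distance to the True Distribution}

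A population consists of a law for the input $X$ and a conditional label distribution $\pi^\star:\mathcal X\to\Delta$. Define
\[
f_x(q)=\min_{p\in\mathcal P(x)}\TV(q,p),\qquad \B=\E f_X(\pi^\star(X)).
\]
The function $f_x$ takes values in $[0,1]$ and is $1$-Lipschitz for $\TV$. When $\mathcal P$ is the reference, $\B$ is the term $\E[b_{\mathrm{ref}}(X)]$ of \citet{cmc}.

For every input-dependent loss vector $\ell(x)\in[0,1]^k$, the definition of total variation gives
\begin{equation}\label{eq:risk}
\E\Big[\Big(\pi^\star(X)^\top\ell(X)-\max_{p\in\mathcal P(X)}p^\top\ell(X)\Big)_+\Big]\leq\B.
\end{equation}
In particular, consider regions with lower probability at least $1-\gamma$. Their conditional coverage falls short of $1-\gamma$ by at most $\B$ on average, so their marginal coverage is at least $1-\gamma-\B$. The marginal coverage of one rule can be checked with ordinary labels. A bound on $\B$ is stronger, since it controls conditional shortfalls for all levels and all losses together.

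\subsection{Repeated Labels and Certificates}

We observe independent inputs $X_1,\ldots,X_m$ from the population. Given the inputs, each $X_i$ receives $n$ labels with law $\pi^\star(X_i)$, and all labels are independent.

\begin{definition}[Certificate]
A certificate for $\mathcal P$ is a possibly randomised statistic $U$ such that $\Pr(U\geq\B)\geq0.9$ for every population. It has \emph{slack $\eps$} if also $\Pr(U\leq\B+\eps)\geq0.9$ for every population. It has \emph{slack $\eps$ under membership} if this second inequality holds for every population with $\B=0$.
\end{definition}

Validity is required for all populations in both cases. By Chebyshev's inequality, an estimator $\hat\B$ whose root mean squared error is always at most $\sigma$ gives the certificate $\hat\B+4\sigma$, with slack $8\sigma$.

\section{Certifying General Credal Predictors}\label{general}

Let $\eps^\star(k,m,n)$ be the infimum of those $\eps$ for which every credal predictor on $k$ labels, on any input space, has a certificate with slack $\eps$.

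\subsection{The Minimax Slack}

\begin{theorem}[Sharp Rate for General Credal Sets]\label{thm:general}
There are universal constants $c,C>0$ such that, for all $k\geq2$ and $m,n\geq1$,
\[
c\,\mathfrak r\leq\eps^\star(k,m,n)\leq C\,\mathfrak r,\qquad
\mathfrak r=\min\Big\{1,\ \frac1{\sqrt m}+\frac kn+\frac{k}{\sqrt{n(k+\log m)}}\Big\}.
\]
The lower bound is attained on $\mathcal X=\mathbb N$ by a constant predictor whose value is a polytope with at most $2^{k/2}$ generators.
\end{theorem}

For $n\geq k$, the error beyond $m^{-1/2}$ has three regimes:
\[
\sqrt{\frac kn}\ \ \text{if }\log m\leq k,\qquad
\frac{k}{\sqrt{n\log m}}\ \ \text{if }k\leq\log m\leq n,\qquad
\frac kn\ \ \text{if }\log m\geq n.
\]
The first rate is achieved by substituting the label frequencies for $\pi^\star(X_i)$. It can therefore be improved only with a calibration sample that is exponentially large in $k$. The last rate shows that slack $\eps$ needs order $k/\eps$ labels per input, however many inputs are collected.

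\subsection{Polynomial Approximation and Unbiased Estimation}

The expectation of a statistic of $n$ labels is a polynomial of degree at most $n$ in their distribution. We must therefore approximate $f_x$ by a polynomial, and then estimate that polynomial. Let $\|\cdot\|$ denote the supremum norm, and let $E_D(f)$ be the error of the best uniform approximation to $f$ by polynomials of total degree at most $D$.

\begin{proposition}[Approximating the Distance to a Credal Set]\label{prop:jackson}
For $D\geq1$, every function $f$ on $\Delta$ that is $1$-Lipschitz for $\TV$ satisfies $E_D(f)\leq8k/D$. For a universal $c>0$ and all $k$ and $D$, the distance $f$ to some polytope in $\Delta$ satisfies $E_D(f)\geq c\min\{1,k/D\}$.
\end{proposition}

Convexity thus gives no improvement in either the degree or the dimension.

\begin{proposition}[Size of Unbiased Estimators]\label{prop:unbiased}
Let $Q$ be a polynomial on $\Delta$ of degree at most $D\leq n$. There is a unique function $g_Q$ of the class counts of $n$ labels with $\E_q g_Q=Q(q)$ for all $q\in\Delta$. It satisfies $\|g_Q\|\leq(2e)^n\|Q\|$. If $D\leq n/2$, then also
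\[
\|g_Q\|\leq8^k\exp(2D^2/n)\,\|Q\|.
\]
\end{proposition}

The binary bound of \citet{vinayak} has an additional factor that is polynomial in $n$. A corresponding factor $n^k$ here would move the first transition in Theorem~\ref{thm:general} to $\log m\approx k\log n$.

Proposition~\ref{prop:jackson} also determines how well $n$ labels identify a second-order distribution. Let $W_1$ be the Wasserstein distance with ground metric $\TV$.

\begin{corollary}[Resolution of $n$ Labels]\label{cor:w1}
The supremum of $W_1(\mu,\mu')$ over laws on $\Delta$ with $\int q^{\otimes n}\dd\mu=\int q^{\otimes n}\dd\mu'$ has order $\min\{1,k/n\}$, with universal constants.
\end{corollary}

\section{Certifying Intervals and Small Ensembles}\label{interval}

At fixed small slack, Theorem~\ref{thm:general} requires order $k$ labels per input for every $m$. For IDEC and CDEC, additional inputs can replace most of these labels.

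\subsection{Arbitrary Populations}

\begin{theorem}[Labels per Input for IDEC and CDEC]\label{thm:interval}
Put $\mathfrak n=\sqrt k+k/\log(mk)$.

\textnormal{(i) Sufficiency.} Fix $\eps\in(0,1)$ and $S\geq1$. There are $C$ and $m_0$, depending only on $\eps$ and $S$, with the following property. If $m\geq m_0$ and $n\geq C\mathfrak n$, then every IDEC predictor and every CDEC predictor with at most $S$ generators has a certificate with slack $\eps$. The IDEC width is arbitrary and may depend on the input.

\textnormal{(ii) Necessity.} Fix $d\geq0$ and $0<\eps<1/(2+d)$. There is $c>0$, depending only on $d$ and $\eps$, such that a certificate with slack $\eps$ for the constant predictor $\mathcal I_d(u)$ on $\mathbb N$ requires $n\geq c\,\mathfrak n$.
\end{theorem}

The case $d=0$ is a single precise predictor, so (ii) also applies to CDEC. The requirement falls from $k/\log k$ to $\sqrt k$ as $\log m$ grows to $\sqrt k$, and it falls no further.

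\subsection{Populations Contained in the Predictive Set}

The lower bound just stated uses populations that lie slightly outside the interval. If tightness is needed only when the predictor is correct, the number of labels per input no longer depends on $k$.

\begin{theorem}[Credal Geometry under Membership]\label{thm:member}
There are universal constants $c,C>0$ for which the following hold.

\textnormal{(i) Intervals of measures.} Let $d\geq0$, $\eps\in(0,1)$, and
\[
n=2\max\Big\{1,\Big\lceil\sqrt{d(2+d)/(2\eps)}\,\Big\rceil\Big\},\qquad
m\geq\big(Ck(1+d)^2/\eps^2\big)^{2n+1}.
\]
Every IDEC predictor of width $d$ has a certificate with slack $\eps$ under membership.

\textnormal{(ii) Total variation balls.} Suppose that $\log(mk)\leq c\sqrt k$. For the constant predictor $\{q:\TV(q,u)\leq1/4\}$ on $\mathbb N$, a certificate with slack $1/8$ under membership requires $n\geq ck/\log(mk)$.

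\textnormal{(iii) Polytopes.} If $n\leq k/384$, then some constant predictor on $\mathbb N$, whose value is a polytope, has no certificate with slack below $1/4$ under membership, for any $m$.
\end{theorem}

The cause of the difference is that an interval bounds every ratio $q_j/\pi_j$. A few moments of these ratios then reveal a violation. A total variation ball allows a little mass to sit on labels with very large ratios, and that mass can imitate the moments of a distant distribution. \citet{cmc} found empirically that intervals give smaller regions than total variation balls. Theorem~\ref{thm:member} gives a separate, statistical reason to prefer them.

\subsection{Selecting the Width without a Reference Model}

Write $\B(d)$ for the value of $\B$ at width $d$, with the centre $\pi(\cdot)$ fixed.

\begin{corollary}[Calibration against the True Distribution]\label{cor:select}
Fix a finite set $\mathcal G$ of widths, a budget $\zeta\geq\eps$, and $\delta\in(0,1)$. Suppose that each width has a certificate with slack $\eps$. Let $U_d$ be its median over an odd number, at least $4\log(2|\mathcal G|/\delta)$, of independent calibration samples. Select the smallest $\hat d\in\mathcal G$ with $U_{\hat d}\leq\zeta$, or the full simplex if there is none.

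With probability at least $1-\delta$, we have $\B(\hat d)\leq\zeta$, and $\hat d\leq d$ for every $d\in\mathcal G$ with $\B(d)\leq\zeta-\eps$. If the slack holds only under membership, the first conclusion is unchanged, and the second holds for every $d\in\mathcal G$ with $\B(d)=0$.
\end{corollary}

On this event, \eqref{eq:risk} gives true label coverage at least $1-\gamma-\zeta$, with no term left to be assumed small.

\section{Discussion and Conclusion}\label{concl}

Repeated labels allow the distance from a credal prediction to the truth to be certified without a reference model. We have found the worst case cost up to universal constants, and have shown that its dependence on the number of classes is governed by the shape of the predictive set.

The results have several limits. Only Theorem~\ref{thm:general} is sharp in the accuracy, since the constants in Theorem~\ref{thm:interval} depend on $\eps$ and $S$. The number of inputs in Theorem~\ref{thm:member}(i) is a polynomial of high degree, so that result establishes a separation and does not yet give a practical design. We make no claim about running time and report no experiments. Finally, $\pi^\star$ is the distribution from which labels are drawn, and the analysis does not cover dependent annotators.

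Two questions remain. How does the cost for CDEC grow from $\sqrt k$ to $k$ as the number of generators increases? What is the smallest number of inputs with which a correct interval can be confirmed from a fixed number of labels per input?

\appendix
\section{Proofs}\label{proofs}

\subsection{Standard Facts and a Reduction}

We use three classical facts.
\begin{itemize}
\item[(F1)] Let $f$ be continuous on a compact subset of a Euclidean space. There are laws $\mu_\pm$ on that set with equal moments up to degree $D$ and $\int f\dd(\mu_+-\mu_-)=2E_D(f)$. This follows from the Hahn--Banach and Riesz theorems.
\item[(F2)] A trigonometric polynomial $\omega$ of degree at most $N$ satisfies $|\omega(t)|\leq e^{N|\operatorname{Im}t|}\sup_{\mathbb R}|\omega|$ for complex $t$.
\item[(F3)] A polynomial $s$ of degree at most $D$ satisfies $|s(w)|\leq e^{DR}\max_{[-1,1]}|s|$ for complex $|w|\leq R$. This is (F2) applied to $s(\cos t)$, since $\sinh R\geq R$.
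\end{itemize}

For laws $\mu_\pm$ on $\Delta$, write $M_\pm=\int q^{\otimes n}\dd\mu_\pm(q)$. These label laws coincide exactly when $\mu_+$ and $\mu_-$ have equal moments up to degree $n$.

\begin{lemma}[Two Priors]\label{lem:two}
Let $\mathcal P(x)=K$ for all $x\in\mathbb N$, and let $f$ be the distance to $K$. If $\TV(M_+^{\otimes m},M_-^{\otimes m})\leq1/2$, then no certificate has slack $\eps<\int f\dd(\mu_+-\mu_-)$. If also $\mu_-(K)=1$, none has this slack under membership.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $\{1,\ldots,N\}$, and draw the values $\pi^\star(x)$ independently from $\mu_\pm$. As $N\to\infty$, $\B$ converges in probability to $b_\pm=\int f\dd\mu_\pm$. The inputs are distinct with probability tending to one, and given distinct inputs the labels have law $M_\pm^{\otimes m}$.

Choose $b$ with $b_-+\eps<b<b_+$. For a certificate with slack $\eps$, the event $\{U\leq b\}$ has probability at least $0.9-o(1)$ under $\mu_-$ and at most $0.1+o(1)$ under $\mu_+$. This contradicts the bound on total variation. The slack was used only for populations drawn from $\mu_-$, which have $\B=0$ when $\mu_-(K)=1$.
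\end{proof}

\subsection{Smoothing and Unbiased Estimation}

In this subsection, $\mathrm d\phi$ is the uniform probability measure on the unit sphere of $\mathbb C^k$. For unit vectors $\psi,\phi$, define $\theta\in[0,\pi/2]$ by $\cos\theta=|\sum_j\psi_j\bar\phi_j|$. For fixed $\psi$, the variable $\cos^2\theta$ has the $\operatorname{Beta}(1,k-1)$ law. Hence, for $0\leq t\leq1$ and $a\geq0$,
\begin{equation}\label{eq:beta}
\int\mathbf 1\{\sin\theta\leq t\}\dd\phi=t^{2k-2},\qquad
\int\cos^{2a}\theta\dd\phi=\prod_{j=1}^{k-1}\frac j{a+j}.
\end{equation}

\begin{lemma}[Polynomial Smoothing]\label{lem:kernel}
For $D\geq1$, one can assign to each $q\in\Delta$ a random pair $(q',\Xi)\in\Delta\times[0,1]$ such that:

\textnormal{(a)} $q\mapsto\E F(q')$ is a polynomial of degree at most $D$, for every bounded measurable $F$;

\textnormal{(b)} the law of $\Xi$ does not depend on $q$, and $\E\Xi\leq8k/D$;

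\textnormal{(c)} $\TV(q,q')\leq\Xi$, and $|\sqrt{q_1}-\sqrt{q_1'}|\leq\Xi$ when $k=2$.
\end{lemma}

\begin{proof}
Put $\psi_j=\sqrt{q_j}$, $N=\lfloor D/(2k)\rfloor+1$ and $J=(\sin N\theta/\sin\theta)^{4k}$. Draw $\phi$ with density proportional to $J$, and set $q'_j=|\phi_j|^2$ and $\Xi=\sin\theta$. Neither the normalising constant nor the law of $\Xi$ depends on $\psi$.

The function $J$ is a polynomial in $\cos^2\theta$ of degree $2k(N-1)\leq D$. Expand $\cos^{2l}\theta$ into monomials and integrate it against $F(q')$. Invariance under a change of phase in each coordinate of $\phi$ removes all terms except multiples of $|\psi^\alpha|^2=q^\alpha$ with $|\alpha|=l$. This proves (a).

If $\sin\theta\leq1/N$, then $N\theta\leq\pi/2$ and $J\geq(2N/\pi)^{4k}$. By \eqref{eq:beta}, $\int J\dd\phi\geq(2/\pi)^{4k}N^{2k+2}$. Also,
\[
\int_{\sin\theta>3/N}J\sin\theta\dd\phi\leq\int_{3/N}^\infty t^{1-4k}(2k-2)t^{2k-3}\dd t\leq(N/3)^{2k+1}.
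\]
Therefore $\E\Xi\leq3/N+(\pi^2/12)^{2k}/(3N)\leq4/N\leq8k/D$, which proves (b).

Let $\beta=\sum_j\sqrt{q_jq'_j}\geq\cos\theta$. The Cauchy--Schwarz inequality gives $\TV(q,q')\leq\sqrt{1-\beta^2}\leq\Xi$. For $k=2$, write $\sqrt{q_1}=\sin a$ and $\sqrt{q_1'}=\sin b$ with $a,b\in[0,\pi/2]$. Then $\beta=\cos(a-b)$, and $|\sin a-\sin b|\leq\sin|a-b|\leq\Xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbiased}]
Multiplying monomials by powers of $\sum_jq_j$, we may take $Q$ homogeneous of degree $D$. Unbiasedness is then equivalent to the polynomial identity
\begin{equation}\label{eq:hom}
\widetilde Q(w):=\Big(\sum_jw_j\Big)^{n-D}Q(w)=\sum_{|\alpha|=n}\binom n\alpha g_Q(\alpha)\,w^\alpha,\qquad w\in\mathbb C^k,
\end{equation}
which determines $g_Q$. If labels $y_1,\ldots,y_n$ have counts $\alpha$, the polarisation formula gives
\[
g_Q(\alpha)=\frac1{n!}\sum_{T\subseteq\{1,\ldots,n\}}(-1)^{n-|T|}\,\widetilde Q\Big(\sum_{a\in T}e_{y_a}\Big).
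\]
Hence $\|g_Q\|\leq2^nn^n\|Q\|/n!\leq(2e)^n\|Q\|$.

Now let $D\leq n/2$, and put $w_j=\psi_j\bar\phi_j$ for unit vectors $\psi,\phi$. Distinct monomials are orthogonal on the sphere, and $\binom n\alpha\int|\phi^\alpha|^2\dd\phi=1/N_n$, where $N_n=\prod_{j=1}^{k-1}(n+j)/j$. By \eqref{eq:hom},
\[
g_Q(\alpha)\psi^\alpha=N_n\int\widetilde Q(w)\phi^\alpha\dd\phi.
\]
Choosing $\psi$ to maximise $|\psi^\alpha|$ on the sphere gives
\begin{equation}\label{eq:schur}
|g_Q(\alpha)|\leq N_n\int\cos^{n-D}\theta\;|Q(w)|\dd\phi.
\end{equation}

We claim that $|Q(w)|\leq(1+\sin\theta)^D\|Q\|$ for $0<\theta<\pi/2$. Multiplying $\phi$ by a phase leaves $|Q(w)|$ unchanged, so assume $\sum_j\psi_j\bar\phi_j=\cos\theta$. Then $\psi=a\xi+b\chi$ and $\phi=a\xi-b\chi$, with $\xi,\chi$ orthonormal, $a=\cos(\theta/2)$ and $b=\sin(\theta/2)$. Consider
\[
\omega(t)=Q\Big(\big((\xi_j\cos t+\mathrm i\chi_j\sin t)(\bar\xi_j\cos t-\mathrm i\bar\chi_j\sin t)\big)_{j\leq k}\Big).
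\]
This is a trigonometric polynomial of degree at most $2D$. For real $t$, the argument of $Q$ belongs to $\Delta$, so $|\omega(t)|\leq\|Q\|$. Choose $s>0$ with $a=\sqrt{\cos\theta}\cosh s$ and $b=\sqrt{\cos\theta}\sinh s$. Then $Q(w)=\cos^D\theta\;\omega(-\mathrm is)$ and $e^{2s}\cos\theta=(a+b)^2=1+\sin\theta$. The claim follows from (F2).

Since $n-D\geq n/2$, the integrand in \eqref{eq:schur} is at most
\[
\|Q\|\cos^{n/4}\theta\;\exp\big(D\sin\theta-\tfrac n8\sin^2\theta\big)\leq\|Q\|\,e^{2D^2/n}\cos^{n/4}\theta.
\]
Finally, \eqref{eq:beta} gives $N_n\int\cos^{n/4}\theta\dd\phi=\prod_{j=1}^{k-1}\frac{n+j}{n/8+j}\leq8^k$.
\end{proof}

\subsection{A Polytope that Resists Approximation}

Let $h=\lfloor k/2\rfloor$ and $r=\max\{1,\lfloor h/64\rfloor\}$, so that $k/384\leq r\leq k$. Index $2h$ of the labels by pairs $(j,\sigma)$ with $j\leq h$ and $\sigma=\pm1$. Embed the cube $[-1,1]^h$ affinely in $\Delta$ by
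\[
q(z)_{(j,\sigma)}=\frac{1+\sigma z_j}{2h}.
\]
Then $\TV(q(z),q(z'))=\|z-z'\|_1/(2h)$. We identify the cube with its image and measure distances in this metric.

\begin{lemma}[Separated Laws with Equal Moments]\label{lem:code}
There are laws $\nu_\pm$ on the cube, each with at most $2^h$ atoms, whose moments agree up to degree $r$, and such that every atom of $\nu_+$ has distance at least $1/4$ from $K_0=\Conv(\operatorname{supp}\nu_-)$.
\end{lemma}

\begin{proof}
For $h<64$, take $\nu_-=\delta_0$ and $\nu_+=(\delta_{\mathbf1}+\delta_{-\mathbf1})/2$. Otherwise, let $\mathcal C\subset\{\pm1\}^h$ be a maximal set with pairwise inner products at most $h/2$. By Hoeffding's inequality, each element excludes a fraction at most $e^{-h/8}$ of the vertices. Thus $|\mathcal C|\geq e^{h/8}$.

On $\{\pm1\}^h$, the polynomials of degree at most $r$ form a space of dimension at most $(eh/r)^r\leq(64e)^{h/64}<e^{h/8}$. Some nonzero signed measure on $\mathcal C$ therefore annihilates them. Let $\nu_\pm$ be its normalised positive and negative parts. For an atom $v$ of $\nu_+$ and $z\in K_0$, we have $\|v-z\|_1\geq v^\top(v-z)\geq h/2$.
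\end{proof}

\begin{lemma}[Shrinking the Polytope]\label{lem:shrink}
Let $D\geq r$ and $\eta=r/(100D)$. The distance $f$ to $\eta K_0$ satisfies $E_D(f)\geq\eta/16$ on the cube.
\end{lemma}

\begin{proof}
Suppose that $P$ has degree at most $D$ and $|P-f|\leq\eta/16$ on the cube. Define
\[
p(t)=\int P(tv)\dd(\nu_+-\nu_-)(v).
\]
By moment matching, $t^{r+1}$ divides the polynomial $p$. Since $|f(tv)-f(0)|\leq|t|/2$, we have $|p(t)|\leq|t|+\eta/8$ on $[-1,1]$. Lemma~\ref{lem:code} gives $p(\eta)\geq\eta/4-\eta/8$.

Thus $s(t)=p(t)/t$ is a polynomial divisible by $t^r$, with $s(\eta)\geq1/8$ and $|s(t)|\leq2$ for $\eta\leq|t|\leq1$. Let $H=\max_{[-1,1]}|s|>0$. By (F3), $|s|\leq He^r$ on the disc of radius $r/D$. The maximum principle for $s(w)/w^r$ then gives
\[
|s(t)|\leq H(e/100)^r\leq H/32,\qquad|t|\leq\eta.
\]
The maximum $H$ is therefore attained where $|t|>\eta$, so $H\leq2$. Hence $s(\eta)\leq1/16$, a contradiction.
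\end{proof}

\begin{proof}[Proofs of Proposition~\ref{prop:jackson} and Corollary~\ref{cor:w1}]
By Lemma~\ref{lem:kernel}, the polynomial $q\mapsto\E f(q')$ is within $8k/D$ of $f$. The lower bound is Lemma~\ref{lem:shrink} at degree $\max\{D,r\}$.

Two laws with the same distribution of $n$ labels integrate every $1$-Lipschitz $f$ to within $2E_n(f)\leq16k/n$. By (F1) and the lower bound, some such pair differs by order $\min\{1,k/n\}$ on a $1$-Lipschitz function. Kantorovich duality and $W_1\leq1$ give the corollary.
\end{proof}

\subsection{The Minimax Slack}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} The certificate $U=1$ has slack one, so assume $n\geq2$. Let $\hat q$ be the vector of label frequencies at an input. Then
\[
\E_q\TV(\hat q,q)\leq\tfrac12\sum_j\sqrt{q_j/n}\leq\tfrac12\sqrt{k/n}.
\]
The average of $f_{X_i}(\hat q_i)$ thus has root mean squared error at most $\frac12\sqrt{k/n}+m^{-1/2}$. This suffices when $\log m<20k$.

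For $\log m\geq20k$, put $D=\lfloor\min\{n/2,\sqrt{n\log m}/4\}\rfloor\geq1$. Let $P_x(q)=\E f_x(q')$ be given by Lemma~\ref{lem:kernel}. Then $0\leq P_x\leq1$ and $\|P_x-f_x\|\leq8k/D$. Multinomial moments of order $l$ are polynomials in $q$ of degree at most $l$. Hence $Q_x(q)=P_x(q)-\E_qP_x(\hat q)$ has degree at most $D$, and
\[
\|Q_x\|\leq16k/D+\tfrac12\sqrt{k/n}.
\]
The statistic $P_x(\hat q)+g_{Q_x}(n\hat q)$ is unbiased for $P_x(q)$. Since $8^ke^{2D^2/n}\leq m^{1/4}$, Proposition~\ref{prop:unbiased} bounds its absolute value by $1+m^{1/4}\|Q_x\|$. Its average over the inputs therefore estimates $\B$ with root mean squared error at most
\[
\frac{8k}D+\frac1{\sqrt m}+m^{-1/4}\Big(\frac{16k}D+\frac12\sqrt{\frac kn}\Big)
=O\Big(\frac1{\sqrt m}+\frac kn+\frac k{\sqrt{n\log m}}\Big).
\]

\emph{Lower bound.} We apply Lemma~\ref{lem:two} three times. First take $K=\{e_1\}$. Let $\mu_-$ be uniform on $\{e_1,e_2\}$, and let $\mu_+$ move mass $1/(4\sqrt m)$ from $e_1$ to $e_2$. Pinsker's inequality bounds the total variation of the products by $1/2$. Hence $\eps^\star\geq1/(4\sqrt m)$.

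For $D\geq r$, Lemma~\ref{lem:shrink} and (F1) give a polytope and laws $\mu_\pm$ on the cube. Their moments agree up to degree $D$, and their mean distances to the polytope differ by at least $r/(800D)$. With $D=\max\{n,r\}$ we have $M_+=M_-$, so $\eps^\star\geq c\min\{1,k/n\}$.

Finally, let $D=\lceil k+\log m\rceil$. If $D>n$, the last term in $\mathfrak r$ is at most $k/n$, and we are done. Otherwise, scale the polytope and both laws by $\kappa=\sqrt{D/(e^3n)}\leq1$. The gap becomes at least $\kappa r/(800D)\geq ck/\sqrt{nD}$.

Relative to $q(0)^{\otimes n}$, the labels $(j_a,\sigma_a)_{a\leq n}$ have density $\prod_a(1+\kappa\sigma_az_{j_a})$ under $q(\kappa z)^{\otimes n}$. For the scaled laws, $M_+-M_-$ thus has density
\[
\sum_{|T|>D}\kappa^{|T|}\prod_{a\in T}\sigma_a\int\prod_{a\in T}z_{j_a}\dd(\mu_+-\mu_-)(z).
\]
The signs make these terms orthogonal. The squared $L^2$ norm is therefore at most
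\[
4\sum_{l>D}\binom nl\kappa^{2l}\leq4\sum_{l>D}(en\kappa^2/l)^l\leq4\sum_{l>D}e^{-2l}\leq e^{-2D}.
\]
Hence $\TV(M_+^{\otimes m},M_-^{\otimes m})\leq me^{-D}\leq1/2$, and Lemma~\ref{lem:two} applies. The largest of the three lower bounds has order $\mathfrak r$.
\end{proof}

\subsection{Upper Bounds for Intervals and Small Ensembles}

For $a\in[0,\infty)^k$, let $\Phi_a(q)=\sum_j(q_j-a_j)_+\in[0,1]$. For an interval $\mathcal I_d(\pi)$, put
\[
L_t(q)=\sum_j(t\pi_j-q_j)_+=\Phi_{t\pi}(q)+t-1,\qquad V_t(q)=\Phi_{(1+d)t\pi}(q).
\]
The next lemma restates the projection formula of \citet{cmc}.

\begin{lemma}[Distance to an Interval]\label{lem:dist}
The distance from $q$ to $\mathcal I_d(\pi)$ equals $\min_{0\leq t\leq1}\max\{L_t(q),V_t(q)\}$. The minimum is attained at a point where $L_t(q)=V_t(q)$.
\end{lemma}

\begin{proof}
If $p\in\Delta$ satisfies $t\pi\leq p\leq(1+d)t\pi$, then $t\leq1$ and $\TV(q,p)\geq\max\{L_t,V_t\}$. The function $L_t$ is nondecreasing, $V_t$ is nonincreasing, and $L_1=V_{1/(1+d)}=\TV(q,\pi)$. They therefore meet at some $t\in[1/(1+d),1]$, which minimises their maximum. At that $t$, clip each $q_j$ to $[t\pi_j,(1+d)t\pi_j]$. This adds and removes equal mass, and gives a member of $\mathcal I_d(\pi)$ at distance $L_t$.
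\end{proof}

\begin{lemma}[Additive Functionals]\label{lem:additive}
If $D\geq1$ and $n\geq2D+1$, there is a statistic $T_a$ of $n$ labels such that, for all $q\in\Delta$,
\[
|\E_qT_a-\Phi_a(q)|\leq64\sqrt k/D,\qquad\operatorname{Var}_qT_a\leq2^{13}e^{8D^2/n}/n.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:kernel} with two classes at the point $(s,1-s)$, and set $v_j(s)=\Pr(q_1'>a_j)$. This polynomial has degree at most $D$ and takes values in $[0,1]$. Moreover,
\[
|v_j(s)-\mathbf1\{s>a_j\}|\leq\Pr\big(\Xi\geq|\sqrt s-\sqrt{a_j}|\big).
\]
Integrating in the variable $\sqrt s$ gives $|\int_0^tv_j-(t-a_j)_+|\leq4\sqrt t\,\E\Xi\leq64\sqrt t/D$.

Let $g_j$ be the unbiased estimator of $v_j(s)$ from a $\operatorname{Bin}(n-1,s)$ count. Proposition~\ref{prop:unbiased} gives $\|g_j\|\leq64e^{4D^2/n}$. Put $G_j(l)=n^{-1}\sum_{i=0}^{l-1}g_j(i)$. The function $t\mapsto\E G_j(\operatorname{Bin}(n,t))$ vanishes at zero and has derivative $v_j$, so it equals $\int_0^tv_j$.

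Let $T_a=\sum_jG_j(\alpha_j)$, where $\alpha$ is the vector of class counts. The bias bound follows from $\sum_j\sqrt{q_j}\leq\sqrt k$. Replacing one label changes $T_a$ by at most $128e^{4D^2/n}/n$, so the Efron--Stein inequality gives the variance bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}(i)]
Let $\eta=1/\lceil32/\eps\rceil$. For IDEC, restrict $t$ in Lemma~\ref{lem:dist} to multiples of $\eta$. Rounding $t$ upwards increases $L_t$ by at most $\eta$ and does not increase $V_t$. For CDEC, note that $\TV(q,p)=\Phi_p(q)$, and restrict the mixture weights to a finite $\eta$-net in total variation. In either case,
\[
\big|f_x(q)-\Psi\big(\Phi_{a_1(x)}(q),\ldots,\Phi_{a_J(x)}(q)\big)\big|\leq\eta,
\]
where $\Psi$ is $1$-Lipschitz for the maximum norm. Neither $J$ nor $\Psi$ depends on $k$, on $x$ or on the width. By the Weierstrass theorem, some polynomial $\widetilde\Psi$, of degree at most $G\geq1$, is within $\eta$ of $\Psi$ on $[-1,2]^J$.

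Put $D=\lceil64\sqrt k/\eta\rceil$. At each input, use $G$ disjoint batches of
\[
n'=\lceil2D+1+32GD^2/\log(mk)\rceil
\]
labels, so that $Gn'\leq C\mathfrak n$. On each batch, Lemma~\ref{lem:additive} gives statistics $T_1,\ldots,T_J$ with biases at most $\eta$. Since $n'\geq\sqrt k$, their second moments are at most
\[
4+2^{13}(mk)^{1/(4G)}/\sqrt k\leq2^{14}m^{1/(4G)}.
\]
Evaluate each monomial of $\widetilde\Psi$ using a different batch for each factor. Given the input, the result has mean $\widetilde\Psi(\E_qT_1,\ldots,\E_qT_J)$, which is within $3\eta$ of $f_x(q)$. Its second moment is at most $C'm^{1/4}$, where $C'$ depends only on $\eps$ and $S$.

The average over inputs has root mean squared error at most $3\eta+\sqrt{C'}m^{-3/8}$. For $m\geq m_0$ this is at most $4\eta$, and the resulting certificate has slack $32\eta\leq\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:member}(i)]
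Fix an input with centre $\pi$, and put $D=n/2$ and $\tau=\eps/(4k(2+d))$. Let $R=\{j:\pi_j<\tau\}$, $\varrho_j=q_j/\pi_j$ and $\ell_{ij}=\varrho_i-(1+d)\varrho_j$. With $\mathsf T_D$ the Chebyshev polynomial of the first kind, define
\[
\Sigma(q)=\sum_{i,j\notin R}\pi_i\pi_j\,\mathsf T_D\Big(1+\frac{\ell_{ij}}{\eps D^2}\Big)^2,\qquad
\Gamma(q)=\frac\eps4\big(1+\Sigma(q)\big)+q(R)+\pi(R).
\]
Then $\Gamma$ is a polynomial of degree at most $n$.

We first show that $\Gamma\geq f_x$ on $\Delta$. By Lemma~\ref{lem:dist}, choose $t\leq1$ with $L_t=V_t=f_x(q)$. Let $L'$ and $V'$ be these sums restricted to labels outside $R$, so that $L'\geq f_x(q)-\pi(R)$ and $V'\geq f_x(q)-q(R)$. We have $\mathsf T_D(1+y)\geq1+D^2y$ for $y\geq0$, and $\ell_{ij}=(\varrho_i-(1+d)t)+(1+d)(t-\varrho_j)$. Therefore
\[
\eps^2\,\mathsf T_D\Big(1+\frac{\ell_{ij}}{\eps D^2}\Big)^2\geq(\ell_{ij})_+^2\geq4\big(\varrho_i-(1+d)t\big)_+(t-\varrho_j)_+.
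\]
Summing with weights $\pi_i\pi_j$ gives $\eps^2\Sigma\geq4L'V'$. Hence $\frac\eps4(1+\Sigma)\geq\frac\eps2\sqrt\Sigma\geq\min\{L',V'\}$, which proves $\Gamma\geq f_x$.

If $q\in\mathcal I_d(\pi)$, then $\min_j\varrho_j\leq1$ and $\max_j\varrho_j\leq(1+d)\min_j\varrho_j$. Thus $-2\eps D^2\leq-d(2+d)\leq\ell_{ij}\leq0$, and $\Sigma(q)\leq1$. Also $q(R)+\pi(R)\leq(2+d)k\tau=\eps/4$. So $\Gamma\leq3\eps/4$ on the interval.

On all of $\Delta$ we have $|\ell_{ij}|\leq(1+d)/\tau$ for $i,j\notin R$. Since $|\mathsf T_D(y)|\leq(2\max\{1,|y|\})^D$, the first bound in Proposition~\ref{prop:unbiased} gives $\|g_\Gamma\|\leq(C_1k(1+d)^2/\eps^2)^n$ for a universal $C_1$. For the stated $m$, Chebyshev's inequality places the average of $g_\Gamma$ over the inputs within $\eps/8$ of its mean, with probability at least $0.9$. That mean is always at least $\B$, and it is at most $3\eps/4$ when $\B=0$. Adding $\eps/8$ to the average gives the certificate.
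\end{proof}

\subsection{Lower Bounds for Intervals and Balls}

\paragraph{Two Priors with Matching Moments.}
Let $A$ be a large constant and $D\geq1$. On the nodes $\{0,1,2\}\cup\{Ai^2:1\leq i\leq D\}$, define the weights
\[
w_x=\frac{\prod_{i=1}^DAi^2}{\prod_{x'\neq x}(x'-x)}.
\]
They form a multiple of a divided difference, so they annihilate polynomials of degree at most $D$. Uniformly in $D$, we have $w_0=\frac12$, $w_1=-1+O(1/A)$ and $w_2=\frac12+O(1/A)$. For the other nodes,
\[
|w_{Ai^2}|=\frac2{(Ai^2-1)(Ai^2-2)}\cdot\frac{(D!)^2}{(D-i)!\,(D+i)!}.
\]
The last ratio equals $\prod_{l=1}^i(1-\frac i{D+l})\leq e^{-i^2/(2D)}$. Let $\nu_\pm$ now denote the normalised positive and negative parts of $w$, and let $W\sim\nu_\pm$. The moments of these laws agree up to degree $D$. With $\vartheta=1/(2AD)$, the estimates above give
\begin{equation}\label{eq:priors}
\nu_+(\{0\})=\tfrac12+O(1/A),\qquad\E_-\big[|W-1|\,e^{\vartheta|W-1|}\big]=O(1/A).
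\end{equation}
For large $A$, both laws give probability at least $1/4$ to $\{W\geq1\}$.

Draw $W_1,\ldots,W_k$ independently from $\nu_\pm$. Let $\mu_\pm$ be the law of $q=(W_j/\sum_lW_l)_j$, with $q=u$ if the sum is zero. The triangle inequality gives
\begin{equation}\label{eq:near}
\TV(q,u)\leq k^{-1}\sum_j|W_j-1|.
\end{equation}
Let $f$ be the distance to $\mathcal I_d(u)$. By \eqref{eq:priors} and \eqref{eq:near}, $\int f\dd\mu_-=O(1/A)$. If a fraction $z$ of the coordinates of $q$ vanish, every member of $\mathcal I_d(u)$ gives these labels mass at least $z/(1+d-dz)$. This is a convex function of $z$, so Jensen's inequality gives
\begin{equation}\label{eq:gap}
\int f\dd\mu_+\geq\frac1{2+d}-O(1/A)-(3/4)^k.
\end{equation}
The last term accounts for the event that all $W_j$ vanish.

\begin{lemma}[Indistinguishability]\label{lem:poisson}
Put $a=1/(2e^2A)$. If $n\leq ak/(16D)$, then $\TV(M_+,M_-)\leq ke^{-D}+2e^{-ak/(64D)}$.
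\end{lemma}

\begin{proof}
Let $\lambda=a/D$. Given the $W_j$, draw an infinite sequence of labels from $q$ and an independent $N\sim\operatorname{Poisson}(\lambda\sum_jW_j)$. The first $N$ labels have independent $\operatorname{Poisson}(\lambda W_j)$ class counts, and their order is uniform given the counts.

Expand the Poisson probabilities in powers of $\lambda W$. The two laws of a single count then differ in $L^1$ by at most
\[
\sum_{l>D}\frac{(2\lambda)^l}{l!}\big|\E_+W^l-\E_-W^l\big|\leq\sum_{l>D}\Big(\frac{2e\lambda AD^2}l\Big)^l\leq\sum_{l>D}e^{-l}\leq e^{-D}.
\]
The laws of the first $N$ labels therefore differ in total variation by at most $ke^{-D}$.

These labels determine the first $n$ labels unless $N<n$. Under either prior, the $k$ counts are independent, and each is positive with probability at least $(1-e^{-\lambda})/4\geq\lambda/8$. Since $n\leq k\lambda/16$, the Chernoff bound gives $\Pr(N<n)\leq e^{-k\lambda/64}$.
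\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}(ii)]
Fix $\eps'$ with $\eps<\eps'<1/(2+d)$. By \eqref{eq:gap}, we can choose $A$ so that $\int f\dd(\mu_+-\mu_-)\geq\eps'$ for every $D$ and all large $k$. Bounded values of $k$ are covered by decreasing $c$, since $n\geq1$.

First take $D=\lceil\sqrt k\rceil$. There is $c_1>0$ such that, for large $k$ and $n\leq c_1\sqrt k$, Lemma~\ref{lem:poisson} gives $\TV(M_+,M_-)\leq e^{-2c_1\sqrt k}$. Let $P$ be a best approximation to $f$ on $\Delta$ of degree at most $n$, so that $\|P\|\leq2$. By Proposition~\ref{prop:unbiased},
\[
\Big|\int P\dd(\mu_+-\mu_-)\Big|\leq2\|g_P\|\TV(M_+,M_-)\leq4(2/e)^{c_1\sqrt k}.
\]
Thus $2E_n(f)>\eps$ for large $k$. Fact (F1) supplies two new priors with identical label laws and gap greater than $\eps$. By Lemma~\ref{lem:two}, slack $\eps$ requires $n>c_1\sqrt k$, for every $m$.

Next take $D=\lceil\log(8mk)\rceil$. If $D^2>ak/64$, then $k/\log(mk)=O(\sqrt k)$, and the first bound suffices. Otherwise, for $n\leq ak/(16D)$, Lemma~\ref{lem:poisson} gives $m\TV(M_+,M_-)\leq m(k+2)e^{-D}\leq1/4$. Lemma~\ref{lem:two} then shows that slack $\eps$ requires $n>ak/(16D)$.
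\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:member}(ii) and (iii)]
Let $K$ be the ball in (ii). Take $A$ to be a large universal constant and $D=\lceil\log(8mk)\rceil$. For small $c$, the assumption $\log(mk)\leq c\sqrt k$ ensures that $k$ is large and $D^2\leq ak/64$.

The distance from $q$ to $K$ is at least $\TV(q,u)-1/4$. By \eqref{eq:gap} with $d=0$, its mean under $\mu_+$ exceeds $1/8$. By \eqref{eq:priors} and $e^y\leq1+ye^y$, we have $\E_-e^{\vartheta|W-1|}\leq e^{\vartheta/8}$. Markov's inequality and \eqref{eq:near} then give
\[
\mu_-(K^c)\leq e^{-\vartheta k/8}\leq e^{-ak/(64D)}\leq e^{-D}.
\]
Condition $\mu_-$ on $K$. This changes $M_-$ by at most $e^{-D}$ in total variation. For $n\leq ak/(16D)$, we obtain $m\TV(M_+,M_-)\leq m(k+3)e^{-D}\leq1/2$, and Lemma~\ref{lem:two} proves (ii).

For (iii), use the polytope $K_0$ and the two laws of Lemma~\ref{lem:code}. Since $n\leq k/384\leq r$, their label laws coincide. One law is supported on $K_0$ and the other lies at distance at least $1/4$ from it, so Lemma~\ref{lem:two} applies.
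\end{proof}

\subsection{Width Selection}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
With $N$ independent samples, Hoeffding's inequality bounds each of $\Pr(U_d<\B(d))$ and $\Pr(U_d>\B(d)+\eps)$ by $e^{-0.32N}\leq\delta/(2|\mathcal G|)$. When the slack holds only under membership, the second bound applies to the widths with $\B(d)=0$. Outside the union of these events, a selected width satisfies $\B(\hat d)\leq U_{\hat d}\leq\zeta$, and every width in the second conclusion has $U_d\leq\zeta$. The full simplex has $\B=0$.
\end{proof}

\end{document}
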